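# Beyond NTK Needs Symmetry: Vanilla Gradient Flow Fails on Single-Index Targets with Unlimited Width, Samples, and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahankali, HaoChen, Dong, Glasgow and Ma proved that unmodified projected gradient flow on a two-layer network learns certain even quartic single-index targets from fewer samples than kernel methods. We show that evenness cannot be dropped, however large the network and the dataset are. For the ReLU activation, we construct a single-index target that the model expresses exactly, but on which the loss stays above a dimension-free constant forever. This holds for every width $m\ge d^2$, every sample size $n\ge d^3$, and the infinite-width population dynamics. For a quartic activation allowed by their assumptions, we show that adding a linear term of norm $d^{-1/2+\gamma}$ to a target they learn leaves the flow with almost all of its initial loss. Here $\gamma$ is an arbitrarily small constant, and the exponent $1/2$ is optimal. On both targets, a kernel method with polynomially many samples attains a smaller error than gradient flow ever does.

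## 1 Introduction

A basic goal of deep learning theory is to determine when gradient descent, run without modification, finds a good network. In the mean-field description of two-layer networks, the loss is convex in the distribution of neurons, which suggests that enough width and time should suffice. The general convergence theorems, however, need injected noise (Mei et al., 2018) or neurons whose scale can be trained (Chizat and Bach, 2018; Petit et al., 2026).

Mahankali et al. (2023) gave an end-to-end guarantee with neither ingredient. Their neurons have unit norm and equal, frozen output weights. The target is $h(q^\top x)$ for an unknown direction $q$ and an unknown even quartic link $h$. The neurons learn $h$ by spreading into a suitable distribution of correlations with $q$, and $d^{3.1}$ samples suffice where kernel methods need about $d^4$. The authors ask whether the result extends to ReLU. Later work extended the coupling between finite and infinite width to longer times (Glasgow et al., 2025; Glasgow and Bruna, 2026). Those couplings give learning guarantees when the infinite-width flow converges.

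In this paper, we show that the infinite-width flow itself can fail on an expressible single-index target, and that wide finite networks fail with it. Spurious local minima of ReLU networks were known to exist (Safran and Shamir, 2018), even at every width (Zimmermann et al., 2026). To our knowledge, it was not known that the mean-field flow from the uniform initialization can be captured away from the optimum on such a target.

Concretely, Theorem 3.1 concerns a ReLU teacher whose neurons have correlation $\delta$ or $-\delta$ with $q$, in slightly unequal proportions. The student also splits into two clusters, but in the wrong proportions, and it never repairs the mistake. Theorem 3.2 concerns the quartic setting of Mahankali et al. A perturbation of the target that vanishes as $d\to\infty$ sends almost all neurons to one side of the equator, where they remain.

The main difficulty is to prove that the ReLU proportions are wrong. The flow pushes mass toward the correct proportions at all times, so we must show that the total correction falls short. We express the correction through a renewal equation and prove that the deficit stays positive. A second difficulty is that the lower bound must hold for all time, long after any coupling is informative. We handle this with an energy argument that confines individual neurons.

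## 2 Preliminaries and Notations

Inputs $x$ are uniform on $\mathbb S^{d-1}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm. Constants $c,C$ may depend on the activation, but not on $d$, $m$ or $n$.

**Activations.** Let $P_k$ be the Legendre polynomial in dimension $d$ with $P_k(1)=1$, and let $\overline P_k$ be its $L^2$-normalized version. The polynomial $P_k$ has the parity of $k$, and its coefficients are within $O(1/d)$ of those of $t^k$. Define the kernel $K_d(u^\top u')=\mathbb E_x[\sigma(u^\top x)\sigma(u'^\top x)]$. We consider two kinds of activation.

- *ReLU:* $\sigma(s)=\sqrt d\max(s,0)$. The factor $\sqrt d$ only rescales the loss and time. Here $K_d(t)=K(t)=\frac1{2\pi}\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)$ (Cho and Saul, 2009). Its Taylor coefficients $a_k\in[0,1]$ satisfy $a_1,a_2,a_4>0$, and $a_k=0$ for odd $k\ge3$.
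- *Quartic:* $\sigma=\sum_{k\le4}\hat\sigma_k\overline P_k$, where $\hat\sigma_k^2\to a_k$ as $d\to\infty$. Here $K_d=\sum\hat\sigma_k^2P_k\to K(t)=\sum a_kt^k$.

Put $\sigma_u(x)=\sigma(u^\top x)$ and $D\sigma_u[e](x)=\sigma'(u^\top x)\,e^\top x$. For unit vectors $u,u'$,

$$\|\sigma_u\|\le C,\qquad \|D\sigma_u[e]\|\le C|e|,\qquad \|\sigma_{u'}-\sigma_u-D\sigma_u[u'-u]\|\le C|u'-u|^{3/2}.\tag{2.1}$$

In the quartic case this holds because $\sigma(s)$ is a polynomial in $\sqrt d\,s$ with bounded coefficients. For ReLU, the remainder is at most $\sqrt d\,|(u'-u)^\top x|$ and vanishes unless $u^\top x$ and $u'^\top x$ differ in sign. That event has probability $O(|u'-u|)$, independently of the length of the projection of $x$ onto $\mathrm{span}(u,u')$.

## 3 Main Results

*Networks and targets.* We use the model of Mahankali et al. A distribution $\rho$ on $\mathbb S^{d-1}$ defines the network $f_\rho=\mathbb E_{u\sim\rho}\,\sigma_u$, with loss $L(\rho)=\frac12\|f_\rho-y\|^2$. Fix a unit vector $q$, and call $w=q^\top u$ the *signal* of the neuron $u$. A distribution is *rotationally invariant* if the rotations fixing $q$ preserve it. It is then determined by the law of $w$. A target is *expressible* if $y=f_{\rho^*}$ for a rotationally invariant teacher $\rho^*$. Such a target has the form $h(q^\top x)$, and the minimum of $L$ is zero.

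*Projected gradient flow.* Define the potential $V_\rho(u)=\langle f_\rho-y,\sigma_u\rangle$ and the velocity $v_\rho(u)=-(I-uu^\top)\nabla V_\rho(u)$. By (2.1), there is $C_1\ge1$ with

$$|v_\rho(u)-v_{\rho'}(u)|\le C_1\|f_\rho-f_{\rho'}\|.\tag{3.1}$$

**Population, infinite-width dynamics.** Neurons start at $u_0(\chi)=\chi$ with $\chi$ uniform, and follow $\dot u_t=v_{\rho_t}(u_t)$, where $\rho_t$ is the law of $u_t$.

**Empirical, finite-width dynamics.** There are $m$ independent uniform neurons, and $\mathbb E_x$ is replaced by the average over $n$ independent samples. We denote the law of the neurons by $\hat\rho_t$ and the empirical loss by $\widehat L$. For ReLU, we allow every absolutely continuous solution, with any values of $\sigma'(0)$ in $[0,\sqrt d]$. Let $n_\sigma=d^3$ for ReLU and $n_\sigma=d^6$ for quartic activations.

**Theorem 3.1 (ReLU networks are trapped).** *Let $\sigma$ be ReLU, or a quartic activation with $a_1,a_2,a_4>0$ and $a_3=0$. There is $c>0$ such that the following holds for every sufficiently small $g>0$, every $\delta>0$ that is sufficiently small given $g$, and all large $d$. Let $y$ be the expressible target whose teacher has signal $\delta$ with probability $\frac{1+g}2$ and signal $-\delta$ otherwise. Then*

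$$\inf_{t\ge0}L(\rho_t)\ge c\,g^4\delta^8 .$$

*If $m\ge d^2$ and $n\ge n_\sigma$, the same bound holds for $\inf_{t\ge0}L(\hat\rho_t)$ with probability $1-o(1)$.*

There is no upper bound on $m$, $n$ or $t$. For ReLU, the theorem covers the regime $m\ge d^{4.05}$, $n\ge d^{3.1}$ of Mahankali et al., so any extension of their result to ReLU must restrict the target beyond expressibility. The quartic case includes the degree-four truncation of ReLU, which motivates their assumptions.

Our second result measures how much asymmetry their own theorem tolerates. For constants $\gamma>0$ and $A\ge1$, let

$$\sigma=\gamma\overline P_1+\overline P_2+\sqrt A\,\overline P_3+\overline P_4,$$

$$y_0=(\gamma\overline P_2+2\gamma^2\overline P_4)(q^\top x),\qquad y_1=y_0+d^{-1/2+\gamma}\,\overline P_1(q^\top x).$$

For small $\gamma$, the pair $(\sigma,y_0)$ satisfies their Assumption 3.2, so by their Theorem 3.3 the population flow learns $y_0$.

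**Theorem 3.2 (Robustness radius).** *There is an absolute constant $C_0$ such that the following holds for every sufficiently small $\gamma$ and every $A\ge1$.*

*(a) If $\|y-y_0\|\le d^{-1/2-C_0\gamma}$, then for every fixed $\epsilon>0$ and all large $d$, the population flow for $y$ reaches loss $\epsilon$ in time $O(\log d)$.*

*(b) For all large $d$, the target $y_1$ is expressible, and its population flow satisfies*

$$\inf_{t\ge0}\|f_{\rho_t}-y_1\|^2\ \ge\ \begin{cases}\gamma^3/2&\text{for every }A\ge1,\\ (1-3\gamma)\|y_1\|^2&\text{if }A\ge\gamma^{-3}.\end{cases}$$

*If $m\ge d^2$ and $n\ge d^6$, the same bounds hold for $\hat\rho_t$ with probability $1-o(1)$.*

Part (b) uses the odd coefficients of $\sigma$. Their assumption leaves these free, and they have no effect on the population flow when the target is exactly even.

**Comparison with kernel methods.** By Ghorbani et al. (2021, Theorem 4), kernel ridge regression with a suitable inner product kernel and $d^{k+0.1}$ samples has squared error equal, up to $o(1)$, to the squared norm of the part of $y$ of degree above $k$. On the target of Theorem 3.1, $d^{4.1}$ samples therefore give error $O(\delta^{12})\ll g^4\delta^8$. On $y_1$, $d^{2.1}$ samples give error $4\gamma^4+o(1)\ll\gamma^3$. In both cases the separation between gradient flow and kernel methods is reversed.

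## 4 Analysis of Population Dynamics

This section outlines the analysis. The proofs are in Appendix A.

### 4.1 Symmetry of the Population Dynamics

The population flow is unique, because $K_d(u^\top u')$ has bounded second derivatives on the sphere. Hence $\rho_t$ stays rotationally invariant. Let $U_r(u)=\mathbb E\,K_d(u^\top u')$, where $u'$ is uniform among unit vectors with signal $r$. Then $V_{\rho_t}$ is the integral of $U_r$ against the difference between the student and teacher laws of the signal.

**Lemma 4.1 (Dimension-free limit).** *As $d\to\infty$, the following hold uniformly in $r\in[-1,1]$.*

*(i) $U_r(u)\to K(wr)$ uniformly in $u$. As a function of $w$, $q^\top(I-uu^\top)\nabla U_r$ converges to $(1-w^2)\,rK'(wr)$ in $C^2[-\frac12,\frac12]$.*

*(ii) For unit tangent vectors $e$, the spherical Hessian $\mathrm{Hess}\,U_r[e,e]$ is bounded by $C$. If $|r|\le\frac12$, it converges to $(q^\top e)^2r^2K''(wr)-wrK'(wr)$ uniformly in $u$ and $e$.*

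Thus $\dot w\approx-(1-w^2)\sum_kka_kD_kw^{k-1}$, where $D_k$ is the difference between the $k$-th moments of the student and teacher signals.

### 4.2 Analysis of One-Dimensional Population Dynamics

In Theorem 3.1 the signals have size $\delta$, so successive moments are fitted on separate time scales. In Phase 1 the mean is fitted, while the spread of the signals grows from $d^{-1/2}$ to order $\delta$. In Phase 2 the second moment is fitted. The velocity is nearly affine in both phases, so $w/\delta$ ends up close to a Gaussian with mean $g$ and second moment $1$. In Phase 3 the flow lowers the fourth moment with the first two held fixed. It ignores the third moment, because $a_3=0$.

To describe Phase 3, let $Y$ have mean $g$ and second moment $1$. Let $\beta+\alpha Y$ be the $L^2$ projection of $Y^3$ onto $\mathrm{span}(1,Y)$, and put $\kappa=\mathbb E(Y^2-1)^2=\mathbb EY^4-1$. The limiting dynamics are

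$$\dot Y_t=\beta(t)+\alpha(t)Y_t-Y_t^3,\qquad Y_0=g+\sqrt{1-g^2}\,G,\qquad G\sim N(0,1).\tag{4.1}$$

Reaching $\kappa=0$ requires mass exactly $\frac{1-g}2$ at $-1$. The central lemma says that too much mass stays on the negative side.

**Lemma 4.2 (The split is wrong).** *There is $c_0>0$ such that, for all sufficiently small $g>0$,*

$$\lim_{t\to\infty}\kappa(t)<10^{-6}\qquad\text{and}\qquad\lim_{t\to\infty}\Pr\big(Y_t<-\tfrac12\big)\ge\frac{1-g}2+c_0g .$$

The final configuration is stable in the following sense.

**Definition 4.3 (Trap).** A rotationally invariant $\rho$ is a *$\varphi$-trap* if there are finitely many disjoint closed intervals $I_j\subset[-\frac12,\frac12]$ and points $r_j\in I_j$ such that:

1. At both endpoints of $I_j$, the signal velocity $q^\top v_\rho$ points into $I_j$ and has magnitude at least $\varphi$.
2. The point $r_j$ minimizes $V_\rho$, as a function of $w$, over $I_j$. It lies at distance at least $\varphi$ from both endpoints.
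3. $\mathbb E_\rho\min_j|w-r_j|\le\varphi^4$.

Let $\Lambda(t)$ be the least nonnegative number with $\mathrm{Hess}\,V_{\rho_t}\succeq-\Lambda(t)$ on the whole sphere. We say that the flow *reaches a $\varphi$-trap at time $T$* if $\rho_T$ is a $\varphi$-trap, $T=O(\log d)$, and $\int_0^T\Lambda\le\frac23\log d$.

**Lemma 4.4 (Two clusters).** *In the setting of Theorem 3.1, the flow reaches a $\delta^8$-trap at a time $T$ with $\|f_{\rho_T}-y\|\ge c\,g^2\delta^4$.*

In Theorem 3.2(b), the linear perturbation shifts the mean signal by much more than the initial spread. The neurons then leave the equator together, and the cubic term of the activation keeps them together.

**Lemma 4.5 (One cluster).** *In the setting of Theorem 3.2(b), there is a constant $\varrho\in(0,\gamma)$, with $\varrho\le\gamma^2$ if $A\ge\gamma^{-3}$, that has the following property. For every sufficiently small $\varphi>0$ and all large $d$, the flow reaches a $\varphi$-trap at a time $T$ with $\|f_{\rho_T}-y_1\|^2\ge\gamma^2\varrho+(\gamma-\varrho)^2-\varphi$.*

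## 5 Analysis of Empirical, Finite-Width Dynamics

The proofs for this section are in Appendix B. Let $\chi$ be drawn either from $\rho_0$, or uniformly from $m\ge d^2$ independent samples of $\rho_0$. An *approximate flow* is a family of absolutely continuous trajectories on the sphere, with $\hat u_0(\chi)=\chi$ and laws $\hat\rho_t$, such that

$$\Big|\frac{d\hat u_t}{dt}-v_{\hat\rho_t}(\hat u_t)\Big|\le d^{-0.9},\qquad L(\hat\rho_t)\le L(\hat\rho_s)+d^{-0.9}\quad(s\le t).\tag{5.1}$$

The population flow is an approximate flow. So is the empirical one.

**Lemma 5.1 (Sampling error).** *If $y$ is expressible and $n\ge n_\sigma$, then with probability $1-o(1)$ every solution of the empirical dynamics satisfies (5.1).*

Up to time $T$ we use the coupling of Mahankali et al. Let $\bar\rho_t$ be the law of the population trajectory $u_t(\chi)$ for the same $\chi$, and put $\Delta_t^2=\mathbb E_\chi|\hat u_t(\chi)-u_t(\chi)|^2$.

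**Lemma 5.2 (Coupling).** *Suppose $|d\hat u_t/dt-v_{\hat\rho_t}(\hat u_t)|\le\zeta$. Then, almost everywhere,*

$$\dot\Delta_t\le(\Lambda(t)+C\Delta_t)\Delta_t+C\|f_{\bar\rho_t}-f_{\rho_t}\|+\zeta .$$

After time $T$ we need no coupling. While the neurons stay in their intervals, the energy keeps the network close to $f_{\rho_T}$. While the network is close to $f_{\rho_T}$, the velocity keeps the neurons in their intervals.

**Lemma 5.3 (Traps are permanent).** *There is $\varphi_0>0$, depending only on the activation, with the following property. Fix $\varphi\le\varphi_0$, let $y$ be expressible, and suppose the population flow reaches a $\varphi$-trap at time $T$. Then, with probability $1-o(1)$ over the initialization, every approximate flow satisfies*

$$\inf_{t\ge0}\|f_{\hat\rho_t}-y\|\ge\|f_{\rho_T}-y\|-\varphi .$$

The population flow for any expressible target within distance $1/d$ of $y$ is an approximate flow for $y$. So the teacher in Theorem 3.1 can also be given a smooth positive density.

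## 6 Additional Related Works

Zimmermann et al. (2026) construct spurious minima at every width for a planar ReLU teacher, and show that a linear skip connection removes them. The linear part of ReLU is also responsible for our trap. Their result concerns the landscape, while ours concerns the trajectory. Boursier and Flammarion (2024) prove a failure of training at large width on a specific finite dataset, caused by early alignment from a small initialization. Li et al. (2026) analyze collapse followed by splitting for two ReLU neurons, in a setting where training succeeds.

Our population dynamics are the Wasserstein gradient flow of a kernel discrepancy. Chizat et al. (2026) prove local convergence for such flows on the torus, and for the Wasserstein–Fisher–Rao flow of ReLU networks. They observe global convergence of both ReLU flows in experiments on the circle. Theorem 3.1 shows that global convergence of the Wasserstein flow fails in high dimension.

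Learning one degree at a time on separate time scales was studied by Berthier et al. (2023) and Gerbelot and Mourrat (2026). There the small parameter is a ratio of learning rates. Here it comes from the target, and the algorithm is unchanged.

## 7 Conclusion

Without symmetry, vanilla gradient flow can fail on expressible single-index targets however large the width, the sample size and the time. Our lower bounds concern frozen output weights and widths of at least $d^2$. They do not address ReLU networks on exactly even targets. It would be interesting to know whether a narrow network can obtain the right proportions by chance, and how much width suffices when the output weights are trained.

## Appendix A: Proofs for Population Dynamics

### A.1 Proof of Lemma 4.1

Write $u^\top u'=\zeta=wr+\sqrt{(1-w^2)(1-r^2)}\,\xi$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The two quantities in (i) are $\mathbb EK_d(\zeta)$ and $\mathbb E[K_d'(\zeta)(r-\zeta w)]$, and $\xi\to0$ in probability. This proves (i) in the quartic case.

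For ReLU, Cauchy–Schwarz gives $1-\zeta^2\ge(1-w^2)(1-\xi^2)$. So for $|w|\le\frac12$, the first two $w$-derivatives of the integrand are at most $C(1-\xi^2)^{-3/2}$. This quantity is bounded in $L^2$ as $d\to\infty$, and (i) follows by uniform integrability.

For (ii), differentiating along a great circle gives

$$\mathrm{Hess}\,U_r[e,e]=\mathbb E\big[K_d''(\zeta)(e^\top u')^2-\zeta K_d'(\zeta)\big].$$

The integrand is bounded, because $(e^\top u')^2\le1-\zeta^2$. Also $(\zeta,e^\top u')-(wr,r\,q^\top e)\to0$ in probability, uniformly. ∎

### A.2 Proof of Lemma 4.2

Throughout, $0\le g\le\frac12$, and constants do not depend on $g$.

**Basic estimates.** The normal equations are $\beta+(\alpha-1)g=\mathbb E[Y(Y^2-1)]$ and $\beta g+(\alpha-1)=\kappa$. Also $|Y-\operatorname{sgn}Y|\le|Y^2-1|$. Hence

$$|\beta|+|\alpha-1|\le2(\sqrt\kappa+\kappa),\qquad g-\mathbb E\operatorname{sgn}Y\le\sqrt\kappa.\tag{A.1}$$

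The velocity in (4.1) is orthogonal to $1$ and $Y$. So the first two moments are conserved, and $\dot\kappa=-4\mathbb E\dot Y^2\le0$. Since $\kappa(0)\le2$, both $\alpha$ and $\beta$ are bounded. The cubic term then gives $|Y_t|\le\max(|Y_0|,C)$, and $|Y_t|\le C$ for $t\ge1$.

Suppose $\bar Y$ has mean $\bar g$ and second moment $1$, and solves the same equation, with its own coefficients, up to an error of norm $\eta$. Since $z\mapsto z^3$ is increasing,

$$\tfrac12\tfrac{d}{dt}\|Y-\bar Y\|^2\le(\beta-\bar\beta)(g-\bar g)+\tfrac{\alpha+\bar\alpha}2\|Y-\bar Y\|^2+\eta\|Y-\bar Y\|.\tag{A.2}$$

For bounded initial data, (4.1) is an ODE in $L^\infty$. Approximation, (A.2) and the pointwise bound give existence and uniqueness for Gaussian data.

Let $X_{s,t}$ be the flow from time $s$ to time $t$ of the odd equation $\dot z=\alpha z-z^3$. It is

$$X_{s,t}(z)=\frac{Q_{s,t}\,z}{\sqrt{1+B_{s,t}z^2}},\qquad Q_{s,t}=e^{\int_s^t\alpha},\qquad B_{s,t}=2\int_s^tQ_{s,r}^2\,dr.\tag{A.3}$$

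In particular $0<X'_{s,t}(z)\le X_{s,t}(z)/z$. Also $|X_{s,t}(z)|\le\max(|z|,C)$.

**Step 1: The clusters separate.** If $g=0$, then $\beta=0$, $\alpha=1+\kappa\ge1$ and $Y_t=X_{0,t}(G)$. As $t\to\infty$, we have $B_{0,t}\to\infty$, so $\mathbb EY_t^2=1$ forces $Q_{0,t}^2/B_{0,t}\to1$. Thus $Y_t\to\operatorname{sgn}G$ and $\kappa(t)\to0$.

As $g\to0$, (A.2) and the pointwise bound show that $Y_t$ (in $L^2$), $\alpha$, $\beta$ and $\kappa$ converge to their values at $g=0$, locally uniformly in $t$. Since $\kappa$ is nonincreasing,

$$\kappa(t)\to0\quad\text{as }(t,g)\to(\infty,0).\tag{A.4}$$

This proves the first claim. With (A.1), it also shows that for small $g$ we have $\alpha\ge0.99$ and $|\beta|\le0.01$ at all times.

On $\frac14\le|z|\le\frac34$, the velocity therefore points away from $0$ with speed at least $\frac15$. So a trajectory in $[-\frac34,\frac34]$ at time $t$ has never left that interval, and it was in $[-\frac14,\frac14]$ until time $t-\frac52$. There the velocity has slope $\alpha-3z^2\ge\frac34$. The density $p_t$ of $Y_t$ consequently satisfies

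$$p_t(z)\le Ce^{-3t/4}\qquad(|z|\le\tfrac34).\tag{A.5}$$

The velocity at $0$ is $\beta$, so

$$\lim_{t\to\infty}\mathbb E\operatorname{sgn}Y_t=\mathbb E\operatorname{sgn}Y_0+2\int_0^\infty\beta(t)\,p_t(0)\,dt.\tag{A.6}$$

**Step 2: A renewal equation.** Let $H_{s,t}=X_{s,t}^3-\alpha(t)X_{s,t}$, which is an odd function. We have $\frac d{ds}H_{s,t}(Y_s)=\beta(s)H_{s,t}'(Y_s)$ and $\mathbb EH_{t,t}(Y_t)=\beta(t)$. So $b=\beta/g$ solves

$$b(t)=k_0(t)+\int_0^tk(s,t)\,b(s)\,ds,\tag{A.7}$$

where

$$k(s,t)=\mathbb EH'_{s,t}(Y_s),\qquad k_0(t)=\int_0^1\mathbb EH'_{0,t}\big(rg+\sqrt{1-g^2}\,G\big)\,dr .$$

We have $|H'_{s,t}|\le C(1+z^2)X'_{s,t}$. The function $X'_{s,t}$ is bounded on $|z|\ge\frac34$. It has bounded integral on $|z|\le\frac34$, where the densities are bounded. Hence $|k|,|k_0|\le C$ for all $s\le t$.

By Grönwall's inequality, $b$ is bounded on compact intervals, uniformly in $g$. By dominated convergence and Grönwall's inequality again, $b$ converges pointwise as $g\to0$. The limit solves (A.7) with the kernels at $g=0$, for which $k_0(t)=k(0,t)$.

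To pass to the limit in (A.6), we need a bound for large $t$. Choose $\tau_0$ with $2e^{-\tau_0/2}\sup|k|\le\frac1{20}$. If $\alpha\equiv1$, then $H'_{s,t}(\pm1)=2e^{-2(t-s)}$. By (A.1) and (A.4), $\alpha(s)\to1$ and $Y_s^2\to1$ in $L^2$ as $(s,g)\to(\infty,0)$. So for large $t$ and small $g$,

$$|k(s,t)-2e^{-2(t-s)}|\le\tfrac1{40}\qquad(t-\tau_0\le s\le t).$$

It follows that

$$\int_0^t|k(s,t)|\,e^{-(t-s)/2}ds\le\frac45+\frac1{20}+\frac1{20}<1 .$$

Then (A.7) gives $|b(t)|\le Ce^{t/2}$ for all $t$ and all small $g$.

The density $p_t(0)$ converges as $g\to0$, since the coefficients of the ODE do. By (A.5), dominated convergence applies to (A.6) and gives

$$\lim_{g\to0}\ \frac1g\lim_{t\to\infty}\mathbb E\operatorname{sgn}Y_t=\psi(0)+\int_0^\infty b(t)\psi(t)\,dt,\qquad\psi(t)=2p_t(0).\tag{A.8}$$

On the right of (A.8), and for the rest of the proof, all quantities are taken at $g=0$.

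**Step 3: The kernel is positive.** Let $J_t=X'_{0,t}(G)$ and

$$M(s,t)=\mathbb EX'_{s,t}(Y_s)=\mathbb E[J_t/J_s].$$

Since $\dot J_t=(\alpha-3Y_t^2)J_t$, we have $k=-\partial_tM$. Gaussian integration by parts gives

$$k(0,t)=\mathbb E\big[G(Y_t^3-\alpha Y_t)\big]=\mathbb E\big[Y_t^2(Y_t^2-\alpha)\cdot G/Y_t\big].$$

The first factor has mean zero, and it changes sign once, from negative to positive, as $|G|$ increases. By (A.3), $G/Y_t$ is strictly increasing in $|G|$ for $t>0$. Hence $k(0,t)>0$.

Next,

$$k(s,t)=\mathbb E\big[(3Y_t^2-\alpha)J_t\cdot J_s^{-1}\big].$$

The first factor has mean $k(0,t)>0$ and again changes sign once, from negative to positive. The second is positive and nondecreasing in $|G|$. Hence $k(s,t)>0$.

Iterating (A.7) now gives $b\ge0$. Also, $M(s,\cdot)$ decreases strictly from $M(s,s)=1$. As $t\to\infty$, $X_{s,t}\to\operatorname{sgn}$, and $X'_{s,t}\to0$ uniformly away from $0$. So $M(s,t)=\int X'_{s,t}\,p_s$ decreases to $\psi(s)$.

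**Step 4: The deficit stays positive.** Integrating (A.7) gives

$$1=M(0,t)+\int_0^tb(s)M(s,t)\,ds.$$

Therefore

$$N(t):=1-\psi(0)-\int_0^tb\psi=\big(M(0,t)-\psi(0)\big)+\int_0^tb(s)\big(M(s,t)-\psi(s)\big)ds .$$

The first expression shows that $N$ is nonincreasing, and the second that it is positive.

Jensen's inequality gives $M(s,t)\ge\exp\int_s^t(\alpha-3)\ge e^{-2(t-s)}$. For large $t$ and $s\in[t-1,t]$, we thus have $M(s,t)-\psi(s)\ge\frac1{10}$, and so $\int_{t-1}^tb\le10N(t)$. Summing over unit intervals and using (A.5),

$$N(t)-N(\infty)=\int_t^\infty b\psi\le Ce^{-3t/4}N(t).$$

Taking $t$ large shows that $N(\infty)>0$.

The limit (A.8) equals $1-N(\infty)$. By (A.5), $\lim_t\Pr(Y_t<-\frac12)=\frac12(1-\lim_t\mathbb E\operatorname{sgn}Y_t)$. The lemma follows with $c_0=N(\infty)/4$. ∎

### A.3 Proof of Lemma 4.4

Fix $g\le\frac16$ as in Lemma 4.2. Put $\varepsilon=\delta^2$, $\ell=\log(1/\varepsilon)$ and $z=w/\delta$. The notation $\tilde O$ hides powers of $\ell$ and constants depending on $\sigma$ and $g$. We take $d$ as large as needed in terms of $\delta$.

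Let $G=\sqrt d\,q^\top\chi$, and call the neurons with $|G|\le\ell$ the *core*. The others have mass at most $2e^{-\ell^2/2}$, which is smaller than any power of $\varepsilon$. In this proof, $\mathbb E$ and $\Pr$ are conditional on the core. Put

$$\mu=\mathbb Ez,\qquad s^2=\operatorname{Var}z,\qquad Z=(z-\mu)/s .$$

We work under the conditions $|\mu|\le1$, $s\le2$ and $|Z|\le\ell^2$. We will see that each holds with room to spare, so none ever fails.

**Equations of motion.** Set $\lambda=2a_2\varepsilon(1-\mu^2-s^2)$ and $b=a_1(g-\mu)+\lambda\mu$. By Lemma 4.1(i),

$$\dot z=(1-\varepsilon z^2)\big(b+\lambda(z-\mu)\big)-4a_4\varepsilon^3(\mathbb Ez^4-1)z^3+\tilde O(\varepsilon^4).\tag{A.9}$$

The error bound holds in $C^2$ on $|z|\le3\ell^2$. It absorbs the degrees $k\ge6$, the neurons outside the core, and the finite-$d$ correction.

Write (A.9) as $\dot z=b+\lambda(z-\mu)+R(z)$. Then $\|R\|_{C^2}=\tilde O(\omega)$, where $\omega=\varepsilon(|b|+|\lambda|)+\varepsilon^3$. Let $\Pi$ be the projection orthogonal to $1$ and $Z$. The affine part of the velocity does not move $Z$, so

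$$\dot\mu=b+\tilde O(\omega),\qquad\dot s/s=\lambda+\tilde O(\omega),\qquad\dot Z=s^{-1}\Pi R=\tilde O(\omega s).\tag{A.10}$$

The last bound comes from expanding $R$ to second order at $\mu$. It also holds for the derivative of $\dot Z$ with respect to $Z$. Differentiating the definitions of $b$ and $\lambda$ gives

$$\dot b=-a_1b+\tilde O(\omega),\qquad\dot\lambda=-4a_2\varepsilon s^2\lambda+\tilde O(\varepsilon|b|+\varepsilon\omega).\tag{A.11}$$

Since $|\lambda|\le C\varepsilon$ and $b(0)=a_1g$, we obtain

$$|b|\le a_1ge^{-a_1t/2}+\tilde O(\varepsilon^2),\qquad\omega=\tilde O(\varepsilon e^{-a_1t/2}+\varepsilon^2).$$

Moreover $\mu=(a_1g-b)/(a_1-\lambda)$, so $|\mu|\le3g\le\frac12$.

**Phase 1.** Let $T_1$ be the first time at which $s^2=\frac12$. Before $T_1$ we have $\lambda\ge a_2\varepsilon/2$, and

$$\dot s/s=(1+\tilde O(\varepsilon))\lambda+\tilde O(\varepsilon e^{-a_1t/2}).$$

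Since $s(0)\asymp1/(\delta\sqrt d)$, it follows that

$$T_1\asymp\varepsilon^{-1}\log d,\qquad\int_0^{T_1}\lambda\le0.55\log d,\qquad\int_0^{T_1}s\le C/\varepsilon.\tag{A.12}$$

By (A.10), $Z$ moves by $\tilde O(\varepsilon)$ in this phase.

**Phase 2.** For $t\ge T_1$ we have $b,\omega=\tilde O(\varepsilon^2)$. The variance stays in $[\frac12,2]$, since at either endpoint $\lambda$ has size at least $c\varepsilon$ and pushes it inward. Now apply (A.11) three times:

1. After time $\ell^2/\varepsilon$, we have $\lambda=\tilde O(\varepsilon^2)$, and hence $\omega=\tilde O(\varepsilon^3)$.
2. After a further time $\ell^2/\varepsilon$, we have $b=\tilde O(\varepsilon^3)$.
3. After a further time $\ell^2/\varepsilon$, we have $\lambda=\tilde O(\varepsilon^3)$.

Each bound persists once it is reached. So for $t\ge T_2:=T_1+3\ell^2/\varepsilon$,

$$|b|+|\lambda|=\tilde O(\varepsilon^3),\qquad\mu=g+\tilde O(\varepsilon^3),\qquad\mu^2+s^2=1+\tilde O(\varepsilon^2).\tag{A.13}$$

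During $[T_1,T_2]$, $Z$ again moves by $\tilde O(\varepsilon)$.

**Phase 3.** Let $\bar Y=g+\sqrt{1-g^2}\,Z$, and define $\bar\alpha,\bar\beta,\bar\kappa$ from $\bar Y$ as in Section 4.2. By (A.13), $\bar Y$ is an affine function of $z$ whose coefficients are within $\tilde O(\varepsilon^2)$ of those of the identity. Equations (A.9) and (A.10), together with Lemma 4.1(i), give

$$\frac{d\bar Y}{dt}=4a_4\varepsilon^3\big[\bar\kappa(\bar\beta+\bar\alpha\bar Y-\bar Y^3)+\tilde O(\varepsilon)\big],\qquad2L(\rho_t)=a_4\varepsilon^4\big(\bar\kappa^2+\tilde O(\varepsilon^2)\big).\tag{A.14}$$

The first error bound holds in $C^1$.

The loss is nonincreasing, so $\bar\kappa^2$ never exceeds an earlier value by more than $\tilde O(\varepsilon^2)$. At time $T_2$, $Z$ is within $\tilde O(\varepsilon)$ of the standardized $G$. So $\bar Y$ converges to $Y_0$ in law, with all moments, as $d\to\infty$ and then $\delta\to0$. Hence $\bar\kappa\le3$ from $T_2$ on, and $\bar\alpha,\bar\beta$ are bounded.

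Add the working condition $\bar\kappa\ge c_0^2g^2/2$. Change time by $d\tau=4a_4\varepsilon^3\bar\kappa\,dt$, with $\tau=0$ at $T_2$. Then $\bar Y$ solves (4.1) up to an error $\tilde O(\varepsilon)$ in $C^1$. In particular $|Z|=O(\ell)$, and $|\bar Y|\le C$ for $\tau\ge1$.

By Lemma 4.2, we can fix $\tau_1\ge1$, depending only on $g$, such that

$$\kappa(\tau_1)<10^{-6},\qquad\Pr\big(Y_{\tau_1}<-\tfrac12\big)>\frac{1-g}2+\frac{c_0g}2.\tag{A.15}$$

Couple $\bar Y$ and $Y$ at $\tau=0$ by their quantiles. By (A.2), $\sup_{\tau\le\tau_1}\|\bar Y-Y\|\to0$ as $\delta\to0$. Lemma 4.2, (A.1) and the monotonicity of $\kappa$ give $\kappa\ge4c_0^2g^2$ at all times. Convexity of $z^4$ gives $\bar\kappa\ge\kappa-C\|\bar Y-Y\|$. So $\bar\kappa\ge c_0^2g^2$ on $[0,\tau_1]$. Both variables are bounded at $\tau_1$, so (A.15) also holds for $\bar Y$ when $\delta$ is small.

After $\tau_1$ we have $\bar\kappa\le2\cdot10^{-6}$. By (A.1),

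$$\Big|\frac{d\bar Y}{d\tau}-(\bar Y-\bar Y^3)\Big|\le0.01(1+|\bar Y|),\tag{A.16}$$

and the slope of the velocity is within $0.01$ of $1-3\bar Y^2$. Thus no core neuron enters $[-\frac12,\frac12]$ from outside. The second inequality of (A.15) persists, and (A.1) gives $\bar\kappa\ge c_0^2g^2$.

All working conditions therefore hold forever. By (A.14), $\|f_{\rho_t}-y\|\ge c\,g^2\delta^4$ for $t\ge T_2$, where $c$ depends only on $\sigma$.

**Entering the trap.** On $[-\frac12,\frac12]$, the velocity in (A.16) has slope at least $\frac15$. The neurons still in that interval at time $\tau$ therefore occupied an interval of length at most $e^{-(\tau-\tau_1)/5}$ at time $\tau_1$. By (A.10) and (A.12), the derivative of $G\mapsto\bar Y_{\tau_1}$ is bounded below independently of $d$. Also, $G$ has bounded density. So from some time $T_3=T_2+O_\delta(1)$ on, $\Pr(|\bar Y|\le\frac12)\le\varepsilon^{100}$.

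The loss is bounded and decreases at the rate $\int|v_{\rho_t}|^2d\rho_t$. Hence there is $T\in[T_3,T_3+O_\delta(1)]$ with $\mathbb E\dot z^2\le\varepsilon^{200}$. At this time $|\dot\mu|,|\dot s|\le\varepsilon^{100}$. The identity $\dot z=\dot\mu+\dot sZ+s\dot Z$ and (A.16) then show that $\dot z=4a_4\varepsilon^3\bar\kappa\,\Psi(z)$, where, on $|z|\le3\ell^2$,

$$|\Psi(z)-(z-z^3)|\le0.02(1+|z|),\qquad|\Psi'(z)-(1-3z^2)|\le0.02 .$$

Consider the intervals $\pm[\frac23,2]$. On each, $\Psi$ is decreasing and has one zero $z_\pm\in\pm[0.9,1.1]$. At the endpoints it points inward with magnitude at least $\frac13$. Furthermore, $|\Psi(z)|\ge\frac14\min_\pm|z-z_\pm|$ for $0.49\le|z|\le3\ell^2$. Hence $\mathbb E\min_\pm|z-z_\pm|=\tilde O(\varepsilon^{97})$.

Now return to $w=\delta z$. The inward speeds are at least $c\,g^2\delta^7\ge\delta^8$. The points $\delta z_\pm$ minimize the potential on their intervals, because $\dot w=-(1-w^2)V'(w)$. Neurons outside the core contribute negligibly to the mean distance. So $\rho_T$ is a $\delta^8$-trap, and $T=O(\log d)$.

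**The curvature bound.** For $t\le T_1$, expand the limit in Lemma 4.1(ii) by degree.

- Degree one contributes $O(\delta|\mu-g|)=O(\delta e^{-a_1t/2}+\delta\varepsilon)$.
- Degree two contributes $-\lambda\big((q^\top e)^2-w^2\big)\ge-\lambda$.
- The remaining terms contribute $\tilde O(\varepsilon^2)$.

Hence $\Lambda\le(1+O(\delta))\lambda+O(e^{-a_1t/2})$. For $t\ge T_1$ we use $\Lambda\le C$. By (A.12), $\int_0^T\Lambda\le0.6\log d+O_\delta(1)\le\frac23\log d$. ∎

### A.4 Proof of Lemma 4.5

Put $\theta=d^{-1/2+\gamma}$. For rotationally invariant $\rho$, Lemma A.2 of Mahankali et al. gives

$$f_\rho=\sum_k\hat\sigma_k\,\mathbb E_\rho[P_k(w)]\,\overline P_k(q^\top x).\tag{A.17}$$

Hence $\dot w=-(1-w^2)V'(w)$, where

$$V=(\gamma^2\,\mathbb Ew-\gamma\theta)\,w+(\mathbb EP_2-\gamma)P_2+A(\mathbb EP_3)P_3+(\mathbb EP_4-2\gamma^2)P_4 .$$

The spherical Hessian is $(q^\top e)^2V''-wV'$. Unless stated otherwise, constants in this proof may depend on $\gamma$ and $A$.

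**A stable point mass.** Suppose all signals equal $r$, and let $d\to\infty$. The potential becomes

$$W_r(w)=\gamma^2rw+(r^2-\gamma)w^2+Ar^3w^3+(r^4-2\gamma^2)w^4 .$$

We have $W_r'(r)=r\,p(r^2)$, where

$$p(z)=\gamma^2+2(z-\gamma)+3Az^2+4z(z^2-2\gamma^2).$$

For small $\gamma$, $p$ is increasing on $[0,1]$ and $p(0)<0<p(\gamma)$. Let $\varrho$ be its root, and put $r_*=\sqrt\varrho$. Then

$$W_{r_*}''(r_*)=-\gamma^2+3A\varrho^2+8\varrho(\varrho^2-2\gamma^2).$$

We claim that $3A\varrho^2\ge2\gamma^2$. This is immediate if $\varrho\ge0.9\gamma$. Otherwise $p(\varrho)=0$ gives $3A\varrho^2\ge0.2\gamma-\gamma^2$. Therefore $W_{r_*}''(r_*)\ge\gamma^2-16\gamma^3>0$.

The equation $p(\varrho)=0$ also gives $A\varrho^2\le\gamma$. So $\varrho\le\gamma^2$ when $A\ge\gamma^{-3}$.

**The neurons leave together.** Let the core be the neurons with $|w_0|\le\log d/\sqrt d$. The others have mass at most $d^{-10}$. Let $\mu$ and $\Gamma$ be the mean and the diameter of the core signals. Put $S=|\mu|+\Gamma$ and $\eta=S^2+\theta$. For $|w|\le S$,

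$$\dot w=\gamma\theta-\gamma^2\mu+2\gamma w+O(\eta S+d^{-10}),\qquad\partial_w\dot w=2\gamma+O(\eta).$$

On $[0,1]$ this gives $S=O(\theta)$. At time $1$, it gives $\mu\ge\gamma\theta/2$ and $\Gamma=O(\log d/\sqrt d)$, so $\Gamma/\mu=O(d^{-\gamma}\log d)$.

Fix a small constant $s_0\in(0,r_*)$. For $t\ge1$, as long as $\Gamma\le\mu\le s_0$,

$$\dot\mu/\mu\ge2\gamma(1-\gamma),\qquad\dot\Gamma/\Gamma\le2\gamma+\gamma^2 .$$

This regime lasts at most

$$\frac{(\frac12-\gamma)\log d}{2\gamma(1-\gamma)}+O(1)\le\frac{\log d}{4\gamma}+O(1).$$

During that time $\Gamma/\mu$ grows at rate at most $3\gamma^2$, hence by a factor $O(d^{3\gamma/4})$, and it stays $o(1)$. So $\mu$ reaches $s_0$ at a time $T_1\le\frac{\log d}{4\gamma}+O(1)$, with $\Gamma(T_1)=o(1)$.

If $s_0$ is small enough, then before $T_1$ we have $V=-\gamma w^2+O(\gamma^2)$ in $C^2[-1,1]$, with an absolute constant. Thus $\Lambda\le2\gamma+O(\gamma^2)$, and $\int_0^{T_1}\Lambda\le0.6\log d$.

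**Entering the trap.** Let $\dot r=-(1-r^2)\,r\,p(r^2)$ with $r(0)=s_0$, so that $r(\tau)\to r_*$. For fixed $\tau$, Grönwall's inequality gives $\mathbb E|w_{T_1+\tau}-r(\tau)|\to0$ as $d\to\infty$. Hence the potential at time $T_1+\tau$ converges to $W_{r(\tau)}$ in $C^2$.

Choose a closed interval $I\subset[-\frac12,\frac12]$ centered at $r_*$ on which $W_{r_*}''>0$. Take $\varphi$ small, then $\tau$ large, then $d$ large. At $T=T_1+\tau$, the distribution $\rho_T$ is a $\varphi$-trap with the single interval $I$. Since $\Lambda\le C$ after $T_1$, the curvature bound holds. Finally, $\|f_{\rho_T}-y_1\|^2$ is within $\varphi$ of

$$\gamma^2\varrho+(\gamma-\varrho)^2+A\varrho^3+(\varrho^2-2\gamma^2)^2.\qquad∎$$

## Appendix B: Proofs for Finite-Samples and Finite-Width Dynamics

### B.1 Proof of Lemma 5.1

Consider the functions $\sigma_{u'}\sigma_u$ and $\sigma_{u'}D\sigma_u[e]$ for unit vectors $u,u',e$, taking $\sigma'(0)=0$ for ReLU. Their second moments are $O(1)$. They are bounded by $U=O(d)$ for ReLU, and by $U=O(d^4)$ in the quartic case. Their subgraphs are defined by boundedly many polynomial inequalities of bounded degree in $3d$ parameters. So their VC dimension is $O(d)$ (Goldberg and Jerrum, 1995).

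For a class with these properties, the expected supremum of the difference between empirical and population means is

$$O\Big(\sqrt{\frac{d\log U}n}+\frac{dU\log U}n\Big).$$

This is Corollary 5.1 of Chernozhukov et al. (2014), with the covering bound of van der Vaart and Wellner (1996, Theorem 2.6.7). For $n\ge n_\sigma$ the bound is $O(\log d/d)$. By Markov's inequality, the supremum is at most $d^{-0.95}$ with probability $1-o(1)$.

Both $f_\rho$ and $y$ are averages of functions $\sigma_{u'}$. So the empirical velocity and the empirical loss are within $O(d^{-0.95})$ of $v_\rho$ and $L(\rho)$, uniformly in $\rho$ and $u$. Almost surely, every hyperplane through the origin contains fewer than $d$ samples. Other values of $\sigma'(0)$ therefore change the ReLU velocity by at most $d^2/n\le1/d$.

It remains to check that $\widehat L(\hat\rho_t)$ is nonincreasing. The chain rule holds almost everywhere for any value of $\sigma'(0)$, because an absolutely continuous function has derivative zero almost everywhere on its zero set. It gives $\frac d{dt}\widehat L=-\mathbb E_\chi|d\hat u_t/dt|^2\le0$. ∎

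### B.2 Proof of Lemma 5.2

Write $u,\hat u$ for the coupled neurons, and $f,\bar f,\hat f$ for the networks of $\rho_t,\bar\rho_t,\hat\rho_t$. Then

$$\tfrac12\tfrac d{dt}\Delta^2\le\mathbb E\big[(v_{\rho_t}(\hat u)-v_{\rho_t}(u))^\top(\hat u-u)\big]+\mathbb E\big[(v_{\hat\rho_t}(\hat u)-v_{\rho_t}(\hat u))^\top(\hat u-u)\big]+\zeta\Delta .$$

For the first term, join $u$ to $\hat u$ by a geodesic of length $\vartheta\le\pi$, with unit tangent $e$. The integrand equals

$$-\sin\vartheta\int_0^\vartheta\mathrm{Hess}\,V_{\rho_t}[e,e]\ \le\ \Lambda\,\vartheta\sin\vartheta\ \le\ \Lambda|\hat u-u|^2 .$$

For the second term, note that $(I-\hat u\hat u^\top)(\hat u-u)=\hat u-u-\frac12|\hat u-u|^2\hat u$. By (2.1), the function

$$F=\mathbb E\,D\sigma_{\hat u}\big[(I-\hat u\hat u^\top)(\hat u-u)\big]$$

satisfies $\|F\|\le C\Delta$ and $F=\hat f-\bar f+R$, with $\|R\|\le C\Delta^{3/2}$. So the second term equals

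$$-\langle\hat f-f,F\rangle=-\|\hat f-\bar f\|^2-\langle\hat f-\bar f,R\rangle-\langle\bar f-f,F\rangle\le C\Delta^3+C\|\bar f-f\|\Delta .$$

Dividing by $\Delta$ proves the lemma. ∎

### B.3 Proof of Lemma 5.3

**Up to time $T$.** The population trajectories of the sampled neurons are independent, so $\mathbb E\|f_{\bar\rho_t}-f_{\rho_t}\|\le C/\sqrt m\le C/d$. With probability $1-o(1)$, the last two terms in Lemma 5.2 therefore integrate to at most $d^{-4/5}$ over $[0,T]$.

As long as $\Delta_t\le d^{-1/10}$, Grönwall's inequality gives $\Delta_t\le2d^{2/3-4/5}=o(d^{-1/10})$. Hence $\Delta_T=o(1)$.

Write $f^\circ=f_{\rho_T}$, $V^\circ=V_{\rho_T}$ and $\operatorname{dist}(w)=\min_j|w-r_j|$. By (2.1) and Chebyshev's inequality, with probability $1-o(1)$,

$$\|f_{\hat\rho_T}-f^\circ\|=o(1),\qquad\mathbb E_{\hat\rho_T}\operatorname{dist}(w)\le2\varphi^4 .$$

**After time $T$.** Suppose there is a first time $t>T$ with $\|f_{\hat\rho_t}-f^\circ\|=\varphi/(4C_1)$. By (3.1) and (5.1), the velocity of every neuron is within $\varphi/2$ of $v_{\rho_T}$ during $[T,t]$. By continuity of $v_{\rho_T}$, it points inward near the endpoints of each $I_j$. So no signal leaves an interval $I_j$ during $[T,t]$.

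Consider a neuron with signals $w_T$ and $w_t$ at the two times. If $\operatorname{dist}(w_T)<\varphi$, it starts and stays in the interval of the nearest $r_j$. Then

$$V^\circ(w_t)\ge V^\circ(r_j)\ge V^\circ(w_T)-C\operatorname{dist}(w_T).$$

If $\operatorname{dist}(w_T)\ge\varphi$, we use $|V^\circ|\le C$. In both cases, $V^\circ(w_t)-V^\circ(w_T)\ge-C\operatorname{dist}(w_T)/\varphi$. Averaging gives

$$\int V^\circ\,d(\hat\rho_t-\hat\rho_T)\ge-C\varphi^3 .$$

Because the loss is quadratic, every $\rho$ satisfies

$$L(\rho)=L(\rho_T)+\int V^\circ\,d(\rho-\rho_T)+\tfrac12\|f_\rho-f^\circ\|^2 .$$

Apply this to $\hat\rho_t$ and to $\hat\rho_T$, subtract, and use (5.1). The result is $\|f_{\hat\rho_t}-f^\circ\|^2\le C\varphi^3+o(1)$. For small $\varphi_0$, this contradicts the choice of $t$.

Thus $\|f_{\hat\rho_t}-y\|\ge\|f^\circ-y\|-\varphi/4$ for all $t\ge T$. For $t\le T$, (5.1) gives $L(\hat\rho_t)\ge L(\hat\rho_T)-o(1)$. ∎

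## Appendix C: Missing Proofs in Section 3

**Proof of Theorem 3.1.** Combine Lemmas 4.4, 5.1 and 5.3, with $\varphi=\delta^8$. Both flows stay at distance at least $c\,g^2\delta^4-\delta^8\ge c\,g^2\delta^4/2$ from $y$. ∎

**Proof of Theorem 3.2(b).** By (A.17), $y_1$ is expressible if some law on $[-1,1]$ has

$$(\mathbb EP_1,\mathbb EP_2,\mathbb EP_3,\mathbb EP_4)=(d^{-1/2+\gamma}/\gamma,\ \gamma,\ 0,\ 2\gamma^2).$$

The corresponding power moments converge to $(0,\gamma,0,2\gamma^2)$. These are the moments of the law with mass $\frac12$ at $0$ and mass $\frac14$ at each of $\pm\sqrt{2\gamma}$.

This vector is interior to the convex set of moment vectors. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most four that is nonnegative on $[-1,1]$ and has three interior zeros, each of them double. So $y_1$ is expressible for large $d$.

Now apply Lemmas 4.5, 5.1 and 5.3 with $\varphi$ small. We always have

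$$\gamma^2\varrho+(\gamma-\varrho)^2\ge\gamma^3-\gamma^4/4.$$

If $A\ge\gamma^{-3}$, then $(\gamma-\varrho)^2\ge\gamma^2(1-\gamma)^2$, while $\|y_1\|^2\to\gamma^2(1+4\gamma^2)$. For small $\gamma$, both claimed bounds follow. ∎

**Proof of Theorem 3.2(a).** Let $\rho_t$ be the population flow for $y_0$. We use the following facts from Mahankali et al. (Lemmas 4.3 and 4.8–4.11).

1. The potential is $D_2P_2+D_4P_4$, where $D_2=\mathbb EP_2-\gamma$ and $D_4=\mathbb EP_4-2\gamma^2$.
2. During their first phase $[0,T_1]$, all but a vanishing fraction of the signals have size at most $1/\log d$. Also $T_1=O(\log d)$ and $\int_0^{T_1}2|D_2|\le\frac12\log d+O(1)$.
3. The loss is at most $\epsilon/2$ at a time $T=T_1+O((\log\log d)^{20})$.

In the first phase, $D_2=-\gamma+o(1)$ and $D_4=-2\gamma^2+o(1)$. So $\Lambda\le2|D_2|(1+C'\gamma)$ for an absolute constant $C'$. Afterwards $\Lambda\le C$. Hence $\exp\int_0^T\Lambda\le d^{1/2+C'\gamma}$ for large $d$.

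Take $C_0=C'+1$, and let $\hat\rho_t$ be the population flow for $y$. By (2.1), Lemma 5.2 applies with $\bar\rho_t=\rho_t$ and $\zeta=C\|y-y_0\|$. The Grönwall argument of Appendix B.3 gives $\Delta_T=O(d^{-\gamma}\log d)$. Therefore $\|f_{\hat\rho_T}-y\|\le\|f_{\rho_T}-y_0\|+o(1)$, and the loss at time $T$ is at most $\epsilon$. ∎
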